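# Identifying the Rule Bases That Need Integer Variables

Claude

*Autonomous unpublished manuscript*

*Fix a finite language of logical rules. We consider mixed-integer linear systems that assign inequalities to every rule on N logical variables, so that a set of rules is consistent exactly when its inequalities are feasible. If the language has bounded width, there is such a system of polynomial size with no integer variables. For every other language, we prove that polynomial size requires N/(log N)^{O(1)} integer variables, while O(N) always suffice. The lower bound allows arbitrary real coefficients, any number of continuous variables, and integer variables of unbounded range.*

---

Let $\Delta$ be a set of $q\ge2$ values, and let $\Gamma$ be a finite set of relations on $\Delta$, called the *language*. A *rule* requires some of the logical variables $z_1,\dots,z_N\in\Delta$ to satisfy a relation of $\Gamma$. A *rule base* is a set of rules. It is *consistent* if some assignment satisfies all of them.

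Gleeson and Ryan [6] showed that the minimally infeasible subsystems of a linear system are the supports of the vertices of an associated polyhedron. Drawing on Jeroslow and Wang [8], they observed that this identifies the minimal inconsistencies in a base of Horn clauses, because there the integrality conditions can be dropped. We determine which languages admit a compact linear description of this kind. For the others we determine, up to a polylogarithmic factor, how many integrality conditions must be kept.

A *representation of order $N$* has continuous variables $x$ and integer variables $t\in\mathbb Z^k$. It consists of a permanent system $L_0$ of weak linear inequalities in $(x,t)$, and a system $L_c$ for each rule $c$ on $z_1,\dots,z_N$. For every rule base $F$ we require

$$F\text{ is consistent}\iff L_0\cup\bigcup_{c\in F}L_c\ \text{ has a solution with }t\in\mathbb Z^k .$$

Equivalently, the minimal inconsistent rule bases are the minimally infeasible collections of groups $L_c$, with $L_0$ always present. The *size* $s$ is the total number of inequalities in all the groups. The variables $(x,t)$ need have no logical meaning, and the coefficients need not be rational or efficiently computable.

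The usual formulation has a 0–1 variable for each logical variable and value. It has polynomial size and $k=qN$. We show that either all the integer variables can be removed, or no reformulation of polynomial size reduces their number by more than a polylogarithmic factor.

Cevallos, Weltge and Zenklusen [3], and Schade, Sinha and Weltge [16], give nearly linear lower bounds on the number of integer variables in formulations of several optimization problems. They use lattice flatness to pass to an approximate linear formulation. Those formulations must return correct optimal values, whereas a representation need only decide feasibility. Likewise, the lower bounds for linear relaxations in [4] and [11] depend on an approximation gap. In a representation, a subsystem may be infeasible by an arbitrarily small amount.

Representations with $k=0$ are essentially the weak monotone linear programming gates of Oliveira and Pudlák [14]. The problem of proving lower bounds for them is raised there and by Hrubeš [7]. Sheshadri [17] obtains exponential bounds for circuits of linear programs when the bit length of the data is charged. We know of no published bound that allows unrestricted coefficients, so we prove the one we need.

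Our argument has two parts. The first shows that the integer variables of any representation can be fixed at constants, leaving an exact representation of order about $N/(k\log N)$. The second bounds the size of what remains. It uses the random embedding of a hard instance from [4], a decomposition into pieces with decaying Fourier coefficients as in [11], a dimension argument adapted from Pitassi and Robere [15], and a scaling of the kind introduced by Sinkhorn [18].

## 1. Counting the Integer Variables

Let $\ell\ge1$ be at least the largest arity in $\Gamma$. A rule base is *$\ell$-consistent* if there is a nonempty family of partial assignments, each to at most $\ell$ variables, such that:

1. no member violates a rule whose variables it assigns;
2. every restriction of a member is a member;
3. every member on fewer than $\ell$ variables extends, within the family, to any further variable.

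The language has *bounded width* if, for some $\ell$, every $\ell$-consistent rule base is consistent (see [2] and [5]).

Logarithms are to base 2, and $b=\lceil\log q\rceil$.

**Theorem 1.** *Let $\Gamma$ be a finite language on $q\ge2$ values.*

1. *If $\Gamma$ has bounded width, then it has representations of order $N$ and size $N^{O(1)}$ with no integer variables.*
2. *Otherwise there is a constant $C$, depending only on $\Gamma$, such that every representation of order $N\ge2$ and size $s$ with $k$ integer variables satisfies*
$$k+1\ \ge\ \frac{N}{C\,\log N\,\bigl(\log(s+2)\bigr)^{5b+1}} .$$

In the second case, polynomial size requires $k=\Omega(N/(\log N)^{5b+2})$. For fixed $0<\varepsilon\le1$, using at most $N^{1-\varepsilon}$ integer variables requires size $2^{N^{\Omega(1)}}$.

The integer variables are handled by the following theorem, which does not involve linear inequalities or a language.

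**Theorem 2.** *For each $q\ge2$ there is a constant $C_q\ge1$ with the following property. Let $N\ge2$ and $r\ge1$ satisfy $N\ge C_q(k+1)\,r\log N$, and let $f:\Delta^N\to\mathbb Z^k$ be any map. Then there are a set $I$ of $r$ coordinates and a point $t^*\in\mathbb Z^k$ such that*

$$t^*\in\operatorname{conv}\{f(z)\mid z|_I=a\}\qquad\text{for every }a\in\Delta^I .$$

**Example.** Horn clauses of bounded length and clauses of length two have bounded width. Clauses of length three, three-colouring constraints, and the parity rules $z_i\oplus z_j\oplus z_l=0\text{ or }1$ do not [5]. Consistency of parity rules is decided by Gaussian elimination. Nevertheless, a polynomial-size representation of them needs $\Omega(N/\log^7N)$ integer variables.

To illustrate Theorem 2, take $\Delta=\{0,1\}$ and $f(z)=\sum_i2^{i-1}z_i$. One integer variable now records the entire assignment, so no two assignments share a value. However, let $I=\{1,\dots,r\}$ with $r<N$. Every pattern on $I$ has one extension with value below $2^r$ and another with value at least $2^r$. Thus $t^*=2^r$ serves all the patterns.

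## 2. Fixing the Integer Variables

A set $Z\subseteq\Delta^N$ *shatters* $I$ if every $a\in\Delta^I$ is the restriction of a member of $Z$. We use two known results. The first is due to Karpovsky and Milman [10]. The second is the flatness theorem in the form given by Kannan and Lovász [9].

**Lemma 1.** *If $Z\subseteq\Delta^N$ shatters no set of $r$ coordinates, then*

$$|Z|\le\sum_{i<r}\binom Ni(q-1)^{N-i}.$$

For $N\ge2$ this bound is at most $N^r(q-1)^N$.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. If a nonempty compact convex set $K\subseteq\mathbb R^j$ contains no integer point, then some nonzero $u\in\mathbb Z^j$ satisfies $\max_Ku^Tt-\min_Ku^Tt\le c_0j^2$.*

A *lattice hyperplane* is a set $\{t\mid u^Tt=\beta\}$, with $u$ a nonzero integer vector and $\beta$ an integer.

**Lemma 3.** *Suppose that finitely many nonempty polytopes in $\mathbb R^j$, $j\ge1$, have no common integer point. Then there are at most $2j+2$ closed halfspaces, each containing one of the polytopes, whose common integer points lie on at most $c_0j^2+1$ lattice hyperplanes.*

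*Proof.* Describe each polytope by finitely many halfspaces, and let $K$ be the intersection of all of them. If $K$ is empty, Helly's theorem gives at most $j+1$ of the halfspaces with empty intersection.

Otherwise take $u$ from Lemma 2, and let $\alpha$ and $\beta$ be the minimum and maximum of $u^Tt$ on $K$. By linear programming duality, $u^Tt\ge\alpha$ follows from at most $j$ of the halfspaces, and so does $u^Tt\le\beta$. The interval $[\alpha,\beta]$ contains at most $c_0j^2+1$ integers. ∎

*Proof of Theorem 2.* Put

$$B=2N^r(c_0k^2+1).$$

Start with $Z=\Delta^N$. If a lattice hyperplane contains $f(z)$ for at least a fraction $1/B$ of the members of $Z$, retain only those members. Identify the integer points of that hyperplane, by an affine isomorphism, with the integer lattice of one lower dimension, and repeat.

After at most $k$ steps we have

$$|Z|\ge q^N/B^k,\qquad f(Z)\subseteq\mathbb Z^j,\qquad j\le k .$$

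Moreover, either $j=0$, or every lattice hyperplane contains $f(z)$ for fewer than $|Z|/B$ members of $Z$.

For an $r$-set $I$ shattered by $Z$ and $a\in\Delta^I$, let

$$K_{I,a}=\operatorname{conv}\{f(z)\mid z\in Z,\ z|_I=a\}.$$

Suppose that the conclusion fails. Then, for each such $I$, the polytopes $K_{I,a}$ have no common integer point.

First let $j\ge1$, and apply Lemma 3 to every shattered $r$-set. In all we obtain at most $H=(2k+2)N^r$ halfspaces and at most $B/2$ lattice hyperplanes. Discard each $z$ for which $f(z)$ lies on one of these hyperplanes. At least half of $Z$ remains.

Partition the remaining $z$ according to which halfspaces contain $f(z)$. There are at most $\sum_{i\le j}\binom Hi\le(H+1)^k$ classes. To see this, enlarge the halfspaces slightly so that no $f(z)$ lies on a boundary, and count the cells of the arrangement.

No class shatters an $r$-set $I$. This is clear if $Z$ does not shatter $I$. Otherwise, each remaining $f(z)$ lies outside one of the halfspaces chosen for $I$, and the same halfspace works for its whole class. That halfspace contains some $K_{I,a}$. Hence no member of the class restricts to $a$.

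Lemma 1 now gives

$$q^N\le2B^k(H+1)^kN^r(q-1)^N. \tag{1}$$

If $j=0$, failure of the conclusion means that $Z$ itself shatters no $r$-set, so (1) holds in this case too.

The hypothesis implies $k\le N$. Thus $\log B$ and $\log(H+1)$ are $O(r\log N)$, and (1) yields

$$N\log\frac q{q-1}=O\bigl((k+1)\,r\log N\bigr)$$

with an absolute implied constant. This is a contradiction if $C_q$ is large enough. ∎

**Lemma 4.** *Let $N,k,r$ be as in Theorem 2. A representation of order $N$ and size $s$ with $k$ integer variables yields one of order $r$ and size at most $s$ with no integer variables.*

*Proof.* For each assignment $z$, the set of all rules that $z$ satisfies is consistent. Choose a solution $(x(z),f(z))$ of the corresponding system, with $f(z)$ integer. Take $I$ and $t^*$ from Theorem 2. Retain $L_0$ and the groups of the rules on $I$, and substitute $t=t^*$.

An inconsistent rule base on $I$ still gives an infeasible system, since $t^*$ is integer. Suppose instead that $a\in\Delta^I$ satisfies a rule base $F$ on $I$. Every point $(x(z),f(z))$ with $z|_I=a$ solves the system of $F$. Some convex combination of these points has $t=t^*$, and it also solves that system. ∎

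This proof uses only the convexity of the constraints. Lemma 4 therefore holds for semidefinite and other convex representations as well.

## 3. Bounding Systems without Integer Variables

We need a hard rule base. The following is a consequence of the linear lower bounds for the Lasserre hierarchy proved by Thapper and Živný [19]; see also Atserias and Ochremiak [1].

**Lemma 5.** *Suppose that $\Gamma$ does not have bounded width. There is a constant $0<\gamma\le1$ such that, for every sufficiently large $n_0$, there are an inconsistent rule base $\Phi$ on $n_0$ variables and a probability distribution on $\Delta^J$ for each set $J$ of at most $\gamma n_0$ variables, with these properties:*

1. *the distributions agree on their common marginals;*
2. *an assignment to $J$ that violates a rule of $\Phi$ on $J$ has probability zero.*

Take $n_0$ large in terms of $\Gamma$, and put

$$n=bn_0,\qquad d=\lfloor\gamma n_0/10\rfloor,\qquad m=n^5 .$$

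In particular, we assume that $n\ge1024$ and that $d$ is at least $b$ times the largest arity in $\Gamma$.

Encode the values of $\Delta$ by distinct words in $\{-1,1\}^b$, and decode unused words arbitrarily. Then $\Phi$ becomes an inconsistent system of conditions on $n$ bits, each involving at most $d$ bits. Lemma 5 supplies compatible *local distributions* on all sets of at most $10d$ bits. Under them, each violation has probability zero.

For a set $S$ of bits, let $\chi_S$ be their product. For a partial assignment $\rho$, let $1_\rho$ be the indicator of its subcube and $|\rho|$ the number of bits it fixes. Polynomials are multilinear. The symbol $\mathrm E$ denotes the uniform average over a cube, and inner products and norms refer to this average.

**Lemma 6.** *There is a function $\mu$ on $\{-1,1\}^n$ with the following property. For each $\rho$ with $|\rho|\le d$, let $p_\rho$ be $2^{|\rho|}$ times its local probability. There is a polynomial $\pi_\rho$ in the bits not fixed by $\rho$ such that:*

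1. *its constant term is $p_\rho$, and each coefficient has absolute value at most $p_\rho$;*
2. *$\chi_{\{1,\dots,n\}}\,1_\rho\,(\mu-\pi_\rho)$ has degree less than $n-9d$.*

*Proof.* Write $\tilde{\mathrm E}$ for expectation under the local distributions, and put

$$\mu=\sum_{|S|\le10d}\tilde{\mathrm E}[\chi_S]\,\chi_S .$$

Substitute $\rho$ in $\mu$, and let $\pi_\rho$ consist of the resulting terms of degree at most $9d$. If $\rho$ fixes $T$, the coefficient of such a term $\chi_S$ is

$$\sum_{R\subseteq T}\tilde{\mathrm E}[\chi_{R\cup S}]\,\chi_R(\rho)=2^{|\rho|}\,\tilde{\mathrm E}[1_\rho\chi_S].$$

This proves the first assertion. Each omitted term contains more than $9d$ bits outside $T$. Multiplication by $\chi_{\{1,\dots,n\}}$ removes those bits, and multiplication by $1_\rho$ does not restore them. ∎

The next lemma frees the argument from any dependence on the magnitudes of the coefficients.

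**Lemma 7.** *Let $f_1,\dots,f_R$ be nonnegative functions on a finite set, each positive on at least a fraction $\beta>0$ of it. There is a positive function $w$ such that*

$$\max(wf_i)\le\frac{2R}{\beta}\,\mathrm E[wf_i],\qquad i=1,\dots,R .$$

*Proof.* Put $\eta=\beta/(2R)$ and

$$\Psi(\lambda)=\mathrm E\ln\Bigl(1+\sum_ie^{\lambda_i}f_i\Bigr)-\eta\sum_i\lambda_i .$$

Let $\lambda^+=\max(0,\lambda_1,\dots,\lambda_R)$. The first term is at least $\beta\lambda^+-A$, for a constant $A$ independent of $\lambda$. Thus

$$\Psi(\lambda)\ge\frac\beta2\lambda^++\eta\sum_i(\lambda^+-\lambda_i)-A .$$

The right side tends to infinity with $\|\lambda\|$, so $\Psi$ has a minimizer. At that point set $w=(1+\sum_ie^{\lambda_i}f_i)^{-1}$. The gradient vanishes, so $\mathrm E[we^{\lambda_i}f_i]=\eta$. Also $we^{\lambda_i}f_i\le1$ everywhere. ∎

We now work with functions of a matrix $z\in\{-1,1\}^{n\times m}$. A *selector* $\theta$ chooses one entry in each row. Write $z_\theta$ for the vector of selected entries and $\chi_\theta$ for their product. The $m^n$ functions $\chi_\theta$ are orthonormal.

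**Lemma 8.** *Let $g$ be a positive function such that $\max(g1_\rho)\le2^{n^2}\mathrm E[g1_\rho]$ whenever $|\rho|\le d$. For all but a fraction $4^{-d}$ of the selectors, the cube can be partitioned into subcubes $\rho$, each fixing at most $d$ entries, all of them selected, such that*

$$|\mathrm E[g1_\rho\chi_S]|\le(4n)^{-|S|}\,\mathrm E[g1_\rho] \tag{2}$$

*for every nonempty set $S$ of selected entries not fixed by $\rho$.*

*Proof.* Let $|\rho|\le d$. Call a nonempty set $S$ of unfixed entries, selected or not, *heavy for $\rho$* if (2) fails.

Let $f=g1_\rho/\max(g1_\rho)$, $\alpha=\mathrm Ef$ and $\tau=n^{-2}$. Bonami's hypercontractive inequality (see [13, Chapter 9]) is the first step in

$$\sum_S\tau^{|S|}\,\mathrm E[f\chi_S]^2\le\|f\|_{1+\tau}^2\le\alpha^{2/(1+\tau)}\le\alpha^{2-2\tau}\le4\alpha^2 .$$

The other steps use $0\le f\le1$ and $\alpha\ge2^{-n^2}$. It follows that at most $4(16n^4)^i$ sets of size $i$ are heavy for $\rho$.

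Given a selector, start with the whole cube. Whenever a current subcube has a heavy set of selected entries, split it according to all values of that set. Declare failure if a subcube comes to fix more than $d$ entries. If there is no failure, we obtain the required partition.

A failure gives a sequence of disjoint sets with assigned values, each heavy for the preceding assignments, whose total size $i$ first exceeds $d$ at the last set. These sequences are defined without reference to the selector. For prescribed set sizes $i_1,i_2,\dots$, their number is at most

$$\prod_l4(16n^4)^{i_l}2^{i_l}\le(128n^4)^i .$$

There are at most $2^i$ choices of sizes. A random selector contains $i$ given entries with probability at most $m^{-i}$. Hence failure has probability at most

$$\sum_{i>d}(256n^4/m)^i\le\sum_{i>d}4^{-i}<4^{-d}.\qquad∎$$

**Lemma 9.** *If $\Gamma$ does not have bounded width and $n_0$ is sufficiently large, every representation of order $n_0m^b$ with no integer variables has size at least $2^d$.*

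*Proof.* Suppose that there is one of size $s$, with $s+1\le2^d$.

*The Farkas identities.* Give each variable of $\Phi$ one copy for every choice of an entry in each of its $b$ rows. These $n_0m^b$ copies are the logical variables. A matrix $z$ assigns a value to each copy, by decoding its $b$ entries. A selector $\theta$ picks one copy of each variable, and so determines an inconsistent copy $\Phi_\theta$ of $\Phi$.

For each $z$, choose a point $x(z)$ satisfying $L_0$ and the groups of all rules that this assignment satisfies. Let $\sigma_j(z)$ be the slack of the $j$th inequality at $x(z)$. Write $\sigma_j=\sigma_j^+-\sigma_j^-$ for its positive and negative parts. If the inequality belongs to $L_0$, then $\sigma_j^-=0$. If it belongs to $L_c$, then $\sigma_j^-$ vanishes wherever $c$ is satisfied.

For each $\theta$, Farkas's lemma gives multipliers $y_j\ge0$, supported on $L_0$ and the groups of $\Phi_\theta$, with $\sum_jy_j\sigma_j=-1$ identically in $z$. There are finitely many selectors, so we may choose one $\varepsilon>0$ with $\varepsilon\sum_jy_j<1$ for all of them. Put

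$$v_0=1,\qquad v_j=\sigma_j^++\varepsilon\quad(j\ge1),\qquad y_0=1-\varepsilon\sum_{j\ge1}y_j>0 .$$

Then

$$\sum_{j=0}^sy_jv_j=\sum_{j=1}^sy_j\sigma_j^- . \tag{3}$$

Only the multipliers in (3) depend on $\theta$.

*Scaling.* Apply Lemma 7 to all the functions $v_j1_\rho$ with $|\rho|\le d$. Their number is at most $(s+1)(2nm+1)^d\le2^dm^{2d}$, and we may take $\beta=2^{-d}$. We obtain $w>0$ such that the functions $g_j=wv_j$ satisfy

$$\max(g_j1_\rho)\le M\,\mathrm E[g_j1_\rho],\qquad M=2^{2d+1}m^{2d}. \tag{4}$$

For large $n$ we have $M\le2^{n^2}$, so Lemma 8 applies to each $g_j$.

*Choosing a selector.* Let $W$ be the span of all functions $\chi_Sg_j$ and $\chi_Sw\sigma_j^-$, where $S$ has at most one entry in each row and $|S|<n-9d$. This space does not depend on $\theta$, and

$$\dim W\le2^{n+d+1}m^{n-9d}.$$

Let $\Pi$ be the orthogonal projection onto $W$. Orthonormality gives $\sum_\theta\|\Pi\chi_\theta\|_2^2\le\dim W$. Hence at least half of the selectors satisfy

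$$\|\Pi\chi_\theta\|_2\le\delta,\qquad\text{where }\delta^2=2^{n+d+2}m^{-9d}. \tag{5}$$

The conclusion of Lemma 8 fails for some $g_j$ on at most a fraction $2^d4^{-d}<1/2$ of the selectors. Fix a selector that satisfies (5) and has a partition $\mathcal P_j$ as in Lemma 8 for every $j=0,\dots,s$.

*A function in $W$.* Regard $\mu$ and the polynomials $\pi_\rho$ of Lemma 6 as functions of $z_\theta$. Multiply (3) by $w\chi_\theta\mu$.

A nonzero term on the right belongs to a rule of $\Phi_\theta$. For that term, $\sigma_j^-=\sum_\rho\sigma_j^-1_\rho$, where $\rho$ runs over the violating assignments to the bits of the rule. Each such $\rho$ has $p_\rho=0$, and so $\pi_\rho=0$. By Lemma 6, $w\sigma_j^-\chi_\theta1_\rho\mu\in W$. Thus the right side lies in $W$.

On the left, split $g_j$ according to $\mathcal P_j$. By Lemma 6, replacing $\mu$ by $\pi_\rho$ on the piece $\rho$ changes the sum by an element of $W$. Therefore $\chi_\theta h\in W$, where

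$$h=\sum_{j=0}^s\ \sum_{\rho\in\mathcal P_j}y_j\,g_j1_\rho\,\pi_\rho .$$

By (5),

$$\mathrm Eh=\langle\chi_\theta,\chi_\theta h\rangle=\langle\Pi\chi_\theta,\chi_\theta h\rangle\le\delta\,\|h\|_2 . \tag{6}$$

*The contradiction.* Put

$$A=\sum_{j=0}^s\ \sum_{\rho\in\mathcal P_j}y_j\,p_\rho\,\mathrm E[g_j1_\rho].$$

All terms are nonnegative. The local expectation $\tilde{\mathrm E}$ extends linearly to polynomials of degree at most $10d$. Applying it to $\sum_{\rho\in\mathcal P_0}1_\rho=1$ shows that some $\rho\in\mathcal P_0$ has $p_\rho>0$. Since $y_0>0$ and $g_0>0$, we have $A>0$.

The polynomial $\pi_\rho$ has at most $n^i$ terms of degree $i$. Lemma 6 and (2) therefore give

$$\mathrm Eh\ge A\Bigl(1-\sum_{i\ge1}n^i(4n)^{-i}\Bigr)=\frac23A .$$

On the other hand, $|\pi_\rho|\le2^np_\rho$ everywhere, so (4) gives $\|h\|_2\le2^nMA$. Substituting both bounds in (6), we find

$$\frac23\le\delta\,2^nM\le2^{3n}m^{-2d}=2^{3n}n^{-10d}.$$

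Since $d$ is at least a fixed positive multiple of $n$, the right side tends to zero. This is a contradiction for large $n_0$. ∎

We can now prove the main theorem.

*Proof of Theorem 1.* Suppose that $\Gamma$ has bounded width, with parameter $\ell$. We write the usual local consistency test as a linear system. Introduce a variable $x_\rho\ge0$ for every assignment $\rho$ to at most $\ell$ logical variables. Besides these sign conditions, let $L_0$ consist of

$$x_\emptyset\ge1,\qquad x_\rho\le x_{\rho'}\quad(\rho'\text{ a restriction of }\rho),$$

$$x_\rho\le\sum_{a\in\Delta}x_{\rho\cup\{z_i=a\}}\quad(|\rho|<\ell,\ z_i\text{ not assigned by }\rho).$$

Let $L_c$ consist of $x_\rho\le0$ for each assignment $\rho$ to the variables of $c$ that violates $c$. The size is $N^{O(1)}$.

A satisfying assignment gives a solution, by setting $x_\rho=1$ on its restrictions and $x_\rho=0$ elsewhere. Conversely, the support of any solution is a family witnessing $\ell$-consistency, so the rule base is consistent. This proves the first assertion.

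Now suppose that $\Gamma$ does not have bounded width. Given $s$, choose the least $n_0$ that is large enough for Lemma 9 and has $2^d>s$. Then $n_0=O(\log(s+2))$. A representation restricts to one of any smaller order. Hence every representation of size at most $s$ with no integer variables has order less than

$$n_0m^b=O\bigl((\log(s+2))^{5b+1}\bigr).$$

Consider a representation of order $N$ and size $s$ with $k$ integer variables, and put

$$r=\Bigl\lfloor\frac N{C_q(k+1)\log N}\Bigr\rfloor .$$

If $r\ge1$, Lemma 4 gives a representation of order $r$ and size at most $s$ with no integer variables. Thus, whether or not $r=0$,

$$\frac N{C_q(k+1)\log N}<r+1=O\bigl((\log(s+2))^{5b+1}\bigr),$$

with a constant depending only on $\Gamma$. This is the second assertion. ∎
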